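# A short proof of a closedness theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a real matrix, $C$ a nonempty closed convex set and $P$ a nonempty polyhedron, in finite dimensions. A theorem of Ujvári, extending two theorems of Rockafellar, gives two equivalent regularity conditions under which $AC+P$ is closed and has recession cone $A\operatorname{rec}C+\operatorname{rec}P$. We prove the whole theorem by way of one linear estimate, which turns out to be equivalent to both conditions. The proof needs only the nearest point of a closed convex set, Fourier–Motzkin elimination and the Bolzano–Weierstrass theorem. Homogenization, the decomposition theorem for polyhedra and the polyhedral separation theorem are not used.

**Keywords:** closedness theorems, recession cone, barrier cone, polyhedra

## 1 Introduction

Sums and linear images of closed convex sets can misbehave in two ways. The sum of
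$$\{(x_1,x_2)\in\mathcal R^2: x_2\ge e^{x_1}\}$$
and the $x_1$-axis is an open half-plane, so closedness can be lost. The projection of $\{(x_1,x_2):x_2\ge x_1^2\}$ to the $x_1$-axis is the whole axis, while its recession cone projects to the origin. So new directions of recession can appear even when the image is closed.

Ujvári [8] gave conditions that exclude both phenomena for the set
$$AC+P:=\{Ax+z: x\in C,\ z\in P\},$$
where $C$ is closed and convex and $P$ is a polyhedron. The purpose of this paper is to give a simpler proof of his result. We begin with notation, and then state the theorem and review its known proofs.

A *polyhedron* is the solution set of a finite, possibly empty, system of weak linear inequalities. Convex cones always contain the origin. The *dual cone* of a convex cone $K\subseteq\mathcal R^d$ is
$$K^*:=\{a: a^Tx\ge0\ (x\in K)\}.$$
A nonempty convex set $S\subseteq \mathcal R^d$ has the *recession cone* and *barrier cone*
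$$\operatorname{rec}S:=\{u: s+\lambda u\in S\ (s\in S,\ \lambda\ge0)\},\qquad 
\operatorname{bar}S:=\{a:\inf_{s\in S}a^Ts>-\infty\},$$
and the *lineality space* $(\operatorname{rec}S)\cap(-\operatorname{rec}S)$. The norm is Euclidean, and $\operatorname{cl}$ denotes closure.

The relative interior $\operatorname{ri}K$ of a convex cone $K$ is its interior in the subspace $\operatorname{span}K$. We need just two of its properties:

– $\operatorname{ri}K\ne\emptyset$, since it contains the sum of any basis of $\operatorname{span}K$ chosen from $K$.

– $K+\operatorname{ri}K\subseteq\operatorname{ri}K$, since the left side is contained in $K$ and is open in $\operatorname{span}K$.

The following is Theorem 1.3 of [8]. Nonemptiness of the sets is implicit there, since the two cones are defined for nonempty sets only.

**Theorem 1.1.** *Let $C\subseteq\mathcal R^n$ be a nonempty closed convex set, $P\subseteq\mathcal R^m$ a nonempty polyhedron, and $A\in\mathcal R^{m\times n}$. Consider the statements*

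*a) $(A^T\operatorname{bar}P)\cap\operatorname{ri}(\operatorname{bar}C)\ne\emptyset$;*

*b) $A^{-1}(-\operatorname{rec}P)\cap\operatorname{rec}C\subseteq-\operatorname{rec}C$;*

*c) $AC+P$ is closed, and $\operatorname{rec}(AC+P)=A\operatorname{rec}C+\operatorname{rec}P$.*

*Then a) and b) are equivalent, and each implies c).*

Here $A^{-1}$ denotes the inverse image. The case $P=\{0\}$ is due to Rockafellar ([6], Theorem 9.1 and Lemma 16.2). So is the closedness assertion when $A$ is the identity ([6], Theorem 20.3), whose proof goes through conjugate functions and infimal convolution.

Two proofs of Theorem 1.1 appear in [8]. The first treats pointed cones, then arbitrary cones, and reaches the general case by homogenization and Motzkin's decomposition of a polyhedron. The second, which is sketched, uses polarity and an extension of Krein's theorem. Both obtain the equivalence of a) and b) from the polyhedral separation theorem ([6], Theorem 20.2). That theorem needs a substantial proof of its own; see [8], Theorem 2.3, or [4], Theorem 3.1.

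The shortest route to closedness that we know in the literature uses points of minimum norm and retractive sets; see [1], [3], and Proposition 1.4.13 in [2]. Applied to $C\times\mathcal R^m$, $\mathcal R^n\times P$ and the map $(x,z)\mapsto Ax+z$, that proposition shows that b) implies the closedness of $AC+P$. It does not give the recession formula or the equivalence of a) and b).

We obtain all three assertions together by adding a fourth statement.

**Theorem 1.2.** *Let $A$, $C$, $P$ be as in Theorem 1.1, and let $\pi$ be the orthogonal projection onto $\operatorname{span}(\operatorname{bar}C)$. Then a) and b) are each equivalent to*

*d) there is a number $\kappa>0$ such that*
$$\|\pi x\|\le\kappa\,(1+\|Ax+z\|)\qquad(x\in C,\ z\in P),$$

*and d) implies c).*

The ingredients of the proof are not new. Projecting along the lineality space $L$ of $C$ comes from the proof of Theorem 9.1 in [6]. Adding $AL$ to the polyhedron is done, for cones, in Step 3 of the first proof in [8]. It is dual to intersecting a polyhedron with an affine hull, as in §20 of [6]. It is also known that interior points of the barrier cone give functionals of linear growth on $C$; see for example [5], Theorem 7. Our contribution is to arrange these ideas around d), so that no reduction to special cases and no refined separation theorem is needed.

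In §2 we prove two elementary lemmas. In §3 we prove Theorem 1.2, and then determine how far the polyhedrality of $P$ can be relaxed.

## 2 Separation and elimination

Both lemmas of this section are standard. We include their proofs so that the entire argument is visible.

**Lemma 2.1.** *Let $S$ be a nonempty closed convex set and $K$ a convex cone in $\mathcal R^d$. Then:*

*i) $(\operatorname{bar}S)^*=\operatorname{rec}S$;*

*ii) $K^{**}=\operatorname{cl}K$;*

*iii) if $s_k\in S$ $(k=1,2,\dots)$, then every cluster point of the sequence $s_k/k$ lies in $\operatorname{rec}S$.*

**Proof.** i) If $u\in\operatorname{rec}S$, $a\in\operatorname{bar}S$ and $s\in S$, then $a^T(s+\lambda u)$ is bounded below for $\lambda\ge0$. Hence $a^Tu\ge0$.

If $u\notin\operatorname{rec}S$, then $p:=s_0+\lambda u\notin S$ for some $s_0\in S$ and $\lambda>0$. Let $q$ be a point of $S$ nearest to $p$, and put $a:=q-p\neq 0$. For $s\in S$ and $0<t\le1$ we have $\|a+t(s-q)\|^2\ge\|a\|^2$. Letting $t\to0$ gives $a^Ts\ge a^Tq>a^Tp$. Thus $a\in\operatorname{bar}S$, and the choice $s=s_0$ shows that $a^Tu<0$.

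ii) Apply i) to $S=\operatorname{cl}K$, for which $\operatorname{bar}S=K^*$ and $\operatorname{rec}S=S$.

iii) If $a\in\operatorname{bar}S$, then $a^Ts_k$ is bounded below, so every cluster point $u$ of $s_k/k$ satisfies $a^Tu\ge0$. Now use i). $\square$

The second lemma is Fourier–Motzkin elimination (see [7], §12.2). It is our only use of polyhedrality.

**Lemma 2.2.** *If $P$ is a nonempty polyhedron and $V$ is a subspace in $\mathcal R^m$, then $P+V$ is a polyhedron and $\operatorname{rec}(P+V)=\operatorname{rec}P+V$.*

**Proof.** Adding the basis vectors of $V$ one at a time, we may assume that $V$ is spanned by one vector $v$. Write $P=\{z:b_i^Tz\ge\beta_i\ (i\in I)\}$, scaled so that $b_i^Tv\in\{-1,0,1\}$. A point $z$ lies in $P+V$ if and only if some real $t$ satisfies $b_i^Tz+t\,b_i^Tv\ge\beta_i$ for all $i$. Comparing the lower and upper bounds on $t$, we see that this happens if and only if
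$$b_i^Tz\ge\beta_i\quad(b_i^Tv=0),\qquad (b_i+b_j)^Tz\ge\beta_i+\beta_j\quad(b_i^Tv=1,\ b_j^Tv=-1).$$
So $P+V$ is a polyhedron. The recession cone of a nonempty polyhedron is obtained by replacing the right-hand sides by zero. Hence the displayed system with all $\beta_i=0$ describes both $\operatorname{rec}(P+V)$ and, by the same elimination, $\operatorname{rec}P+V$. $\square$

## 3 Proof of the main theorem

We now prove Theorem 1.2, and with it Theorem 1.1. Put
$$W:=\operatorname{span}(\operatorname{bar}C),\qquad L:=W^\perp,\qquad P':=P+AL.$$
By Lemma 2.1 i), $L=(\operatorname{rec}C)\cap(-\operatorname{rec}C)$. By Lemma 2.2,
$$P'\text{ is closed}\quad\text{and}\quad\operatorname{rec}P'=\operatorname{rec}P+AL.\tag{1}$$
Since $C+L=C$ and $\operatorname{rec}C+L=\operatorname{rec}C$, it follows that
$$AC+P'=AC+P,\qquad A\operatorname{rec}C+\operatorname{rec}P'=A\operatorname{rec}C+\operatorname{rec}P.\tag{2}$$

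Steps 1–3 show that a), b) and d) are equivalent.

**1.** *a) implies d).* Take $w\in\operatorname{bar}P$ with $A^Tw\in\operatorname{ri}(\operatorname{bar}C)$. Given $v\in W$, choose $\varepsilon>0$ with $A^Tw-\varepsilon v\in\operatorname{bar}C$. Then
$$w^T(Ax+z)-\varepsilon v^Tx=(A^Tw-\varepsilon v)^Tx+w^Tz$$
is bounded below for $x\in C$, $z\in P$. Hence $v^Tx\le\kappa_v(1+\|Ax+z\|)$ with a constant $\kappa_v$. Apply this to $v=\pm v_i$, where the $v_i$ form an orthonormal basis of $W$. Since $\|\pi x\|\le\sum_i|v_i^Tx|$, we get d).

**2.** *d) implies b).* Let $u\in\operatorname{rec}C$ and $-Au\in\operatorname{rec}P$, and fix $x\in C$, $z\in P$. Applying d) to $x+\lambda u$ and $z-\lambda Au$ gives
$$\|\pi x+\lambda\pi u\|\le\kappa(1+\|Ax+z\|)\qquad(\lambda\ge0).$$
So $\pi u=0$, that is, $u\in L\subseteq-\operatorname{rec}C$.

**3.** *b) implies a).* Every $w\in\operatorname{bar}P'$ lies in $\operatorname{bar}P$ and is orthogonal to $AL$, so $A^Tw\in W$. Thus
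$$T:=\operatorname{bar}C-A^T\operatorname{bar}P'$$
is a convex cone contained in $W$.

Let $u\in T^*$. By Lemma 2.1 i), $u\in\operatorname{rec}C$ and $-Au\in\operatorname{rec}P'$. By (1) there is $l\in L$ with $-A(u+l)\in\operatorname{rec}P$. As $u+l\in\operatorname{rec}C$, statement b) gives $u+l\in L$, so $u\in L$.

Hence $T^*\subseteq L$, and $\operatorname{cl}T=T^{**}\supseteq W$ by Lemma 2.1 ii). Being dense in $W$, the cone $T$ meets the nonempty open subset $-\operatorname{ri}(\operatorname{bar}C)$ of $W$. So $a-A^Tw=-a_0$ for some $a\in\operatorname{bar}C$, $w\in\operatorname{bar}P'\subseteq \operatorname{bar}P$ and $a_0\in\operatorname{ri}(\operatorname{bar}C)$. Then $A^Tw=a+a_0\in\operatorname{ri}(\operatorname{bar}C)$, which is a).

Steps 4 and 5 derive c) from d). For $x\in C$ and $z\in P$ we have
$$Ax+z=A\pi x+\bigl(z+A(x-\pi x)\bigr),$$
where $x-\pi x\in L$ and therefore $\pi x\in C$. So by d), any points $y_k\in AC+P$ can be written as
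$$y_k=Ax_k+z_k,\qquad x_k\in C,\quad z_k\in P',\quad\|x_k\|\le\kappa(1+\|y_k\|).\tag{3}$$

**4.** *Closedness.* Let $y_k\in AC+P$ converge to $y$. The $x_k$ in (3) are bounded, so along a subsequence $x_k\to x\in C$ and $z_k\to y-Ax\in P'$. By (2), $y\in AC+P$.

**5.** *The recession cone.* The inclusion $A\operatorname{rec}C+\operatorname{rec}P\subseteq\operatorname{rec}(AC+P)$ holds by definition. Conversely, let $u\in\operatorname{rec}(AC+P)$, fix $y_0\in AC+P$, and use (3) for $y_k:=y_0+ku$. The vectors $x_k/k$ are bounded, so along a subsequence $x_k/k\to x$ and $z_k/k\to u-Ax$. By Lemma 2.1 iii), $x\in\operatorname{rec}C$ and $u-Ax\in\operatorname{rec}P'$. By (2), $u\in A\operatorname{rec}C+\operatorname{rec}P$. $\square$

Let us compare this with the earlier proofs. For the single implication from b) to closedness, the minimum norm argument of [2] is also short. The saving here concerns the theorem as a whole. Steps 1–3 replace the polyhedral separation theorem and the calculus of dual polyhedral cones. The recession formula, which in [8] needs homogenization or the calculus of relative interiors, follows from the same estimate as closedness. Unlike the second proof in [8], ours does use the Bolzano–Weierstrass theorem.

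Polyhedrality entered the proof only through (1). This gives a further closedness theorem, in which the assumption on $P$ cannot be weakened.

**Theorem 3.1.** *Let $A\in\mathcal R^{m\times n}$, let $L$ be a subspace of $\mathcal R^n$, and let $P\subseteq\mathcal R^m$ be a nonempty closed convex set. The following are equivalent:*

*i) $P+AL$ is closed, and $\operatorname{rec}(P+AL)=\operatorname{rec}P+AL$;*

*ii) for every nonempty closed convex set $C\subseteq\mathcal R^n$ with lineality space $L$, statements a), b), d) are equivalent and imply c).*

**Proof.** Statement i) is (1), so under i) Steps 1–5 apply without change. Conversely, assume ii) and take $C=L$. Then b) holds, because $\operatorname{rec}C=-\operatorname{rec}C$. Hence c) holds, and for this $C$ it is statement i). $\square$

For $L=\{0\}$ statement i) is trivial. We recover the classical fact that polyhedrality of $P$ is unnecessary when $C$ contains no line.

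**Conclusion.** We proved Ujvári's closedness theorem in full by showing that its two regularity conditions are equivalent to a linear estimate. Closedness and the recession formula each follow from this estimate by passing to a convergent subsequence. The only fact needed about the polyhedron is that adding a subspace keeps it closed and adds the same subspace to its recession cone.
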